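# Smart Statistical Query Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is called smart if it is not told the domain distribution $D$ and yet, on most distributions, keeps up with the best learner designed for $D$. Darnstädt and Simon showed that smart learners exist when only labeled examples are counted, and asked when they can be efficient. We settle this question, up to polynomial factors, for the statistical query (SQ) model, where not knowing $D$ can cost an exponential factor in the worst case. Let the domain $X$ be finite, let the labels be binary, and fix any prior on the distributions. We construct one SQ-learner that, for every target and with probability $1-\delta$ over $D$ and its coins, matches the error of the best specialized SQ-learner up to an additive $\gamma$. Its number of queries and its inverse tolerance are polynomial in those of the specialized learner and in $\log|X|$, $1/\gamma$ and $1/\delta$. We do not bound its running time. The underlying simulation also works in the agnostic setting, and a dual result holds for every distribution and most targets. With $K$ labels, an overhead polynomial in $K$ is both sufficient and necessary. Thus, when labels are bit strings, knowing $D$ gives an exponential advantage even if the target is independent of $D$. Polynomial dependence on $\log|X|$ and $1/\delta$ is necessary as well.

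## 1 Introduction

A learner that is told the domain distribution $D$ in advance can tailor its strategy to it. Darnstädt and Simon [4] proved that this is usually worth little. For every finite class $\mathcal H$ and every prior $\mu$ on the distributions, they obtained a "smart" learner that is not told $D$. For each target and $\mu$-most $D$, its probability of exceeding error $2\varepsilon$ is within a constant factor of the optimal probability of exceeding error $\varepsilon$ with $D$ known. Their proof uses the Minimax Theorem, and their first open problem asks how such a learner works and when it can be made efficient.

When only examples are counted, the possible gain from knowing $D$ is limited anyway, because $O(\log|\mathcal H|/\varepsilon)$ examples suffice under every distribution. For efficiency, much more is at stake. We work in the statistical query model of Kearns [19], a standard setting in which efficiency can be studied without unproven assumptions. An SQ-learner sees no examples. It asks for expectations and receives them up to a tolerance. Feldman [10] exhibited a class that is easy in this model under every known distribution and exponentially hard when the distribution is unknown. So knowing $D$ can decide whether efficient learning is possible at all. We ask whether such gaps can occur on a substantial part of the distributions.

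**Our main result:** Let $s_D(\varepsilon)$ be the least $s$ such that a learner specialized to $D$ learns $\mathcal H$ to error $\varepsilon$ with $s$ queries of tolerance $1/s$. Let $K$ be the number of labels. For every prior $\mu$ we construct one learner with the following property. For each target in $\mathcal H$, with probability $1-\delta$ over $D\sim\mu$ and its coins, it reaches error $\varepsilon+\gamma$, and its number of queries and inverse tolerance are at most

$$\mathrm{poly}\big(s_D(\varepsilon),\,K,\,\log|X|,\,1/\gamma,\,1/\delta\big). \tag{1}$$

The polynomial depends on neither $\mathcal H$ nor $\mu$. A proper learner reaches error $2\varepsilon+\gamma$. Dually, given a prior on the targets, one learner achieves (1) on *every* distribution for most targets. Both statements are in Theorem 10.

They follow from a general simulation (Theorem 7) that does not refer to a concept class. It holds for arbitrary noisy labels, so it also provides improper smart SQ-learners in the agnostic setting, a case left open in [4]. Like all SQ-learners, ours can be run under local privacy [18], with one bit per example [1], or, for binary labels, under random classification noise [19].

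There are three limitations.

*Limitation 1:* As in [4], the exceptional distributions may depend on the target. This cannot be avoided, and neither can a polynomial dependence on $1/\delta$ (Proposition 12).

*Limitation 2:* The bound is polynomial in $\log|X|$ but in $K$ itself. Both dependences are necessary (Theorems 13 and 14). In particular, efficient smart SQ-learners need not exist when the labels are bit strings.

*Limitation 3:* We count queries and tolerance, as is customary for SQ complexity. The computation between queries is not bounded.

**Relation of our Work to Semi-supervised Learning:** Ben-David, Lu and Pál [2] modeled unlimited unlabeled data by knowledge of $D$, and conjectured that it saves few labels. In the worst case over pairs of distribution and target, the saving can be unbounded [5, 12]. Dughmi and Pour [6, 7] recover guarantees for every distribution by competing only with error bounds that can be certified from unlabeled data. We keep the benchmark of [4] and change the resource. Corollary 9 also bears on the question in [4] of which compatibility assumptions help. With binary labels and constant confidence, an SQ advantage superpolynomial in $n=\log|X|$ requires more than $O(\log n)$ mutual information between distribution and target.

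**Relation of our Work to SQ-learning under a Fixed Distribution:** For binary labels and known $D$, SQ complexity is described by the SQ dimension and its refinements [3, 22, 23, 9]. Our theorem transfers the resulting upper bounds to a learner that does not know $D$, on most distributions. Feldman [10] characterizes worst-case SQ complexity by a different dimension. For weak learning, the role of independence is already visible in the relation between SQ dimension and discrepancy under product distributions [21, 15]. Karchmer and Malach [17] derive random-feature approximations of most targets from distribution-free learnability. We know of no earlier simulation of an adaptive specialized SQ-learner without knowledge of $D$.

The method of [4] does not carry over. It uses that distribution and target remain independent once a labeled sample is revealed, whereas the answer to a statistical query couples them. Our tools have other sources. Lemma 1 is an energy argument of the weak-regularity type [11]. Lemma 6 uses an entropy potential, as in [13, 10]. Randomized rounding of SQ answers is used as in [14].

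**Structure of the paper:** Section 2 fixes notation. Section 3 shows that certain mixtures of easy distributions are again easy. Section 4 locates such a mixture by queries and proves the main result. Section 5 contains the lower bounds, and Section 6 lists open problems.

## 2 Notations

- $X$ is a finite domain with $|X|\ge2$, and $Y$ is a set of $K\ge2$ labels. For a distribution $D$ on $X$ and $v:X\to\mathbb R$, put $D[v]=\sum_xD(x)v(x)$. We write $\log$ for the binary logarithm. Entropies are measured in nats.
- A *labeling* is a function $\eta:X\times Y\to[0,1]$ with $\sum_y\eta(x,y)=1$ for all $x$. Labelings serve both as possibly noisy targets and as possibly randomized hypotheses. A *concept* $h:X\to Y$ is identified with the indicator of its graph.
- We put $\langle\varphi,\psi\rangle_D=\sum_xD(x)\sum_y\varphi(x,y)\psi(x,y)$, with seminorm $\|\cdot\|_D$. Every labeling has seminorm at most 1. The error of hypothesis $f$ on target $\eta$ is $\mathrm{err}_D(f,\eta)=1-\langle f,\eta\rangle_D$.
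- A *query* is a function $\varphi:X\times Y\to[0,1]$. An answer at tolerance $\tau$ is *valid* for $(D,\eta)$ if it is within $\tau$ of $\langle\varphi,\eta\rangle_D$. A query is *label-free* if it does not depend on $y$. It is an *accuracy query* if it is a labeling.
- A deterministic learner maps each sequence of real answers to its next query and tolerance, or to a final hypothesis. A randomized learner first chooses a deterministic one by tossing coins. A *$(k,\tau)$-learner* makes at most $k$ queries, all of tolerance $\tau$.
- A learner *reaches error $\varepsilon$* on $(D,\eta)$ if every run with valid answers ends with error at most $\varepsilon$. For a randomized learner this is an event depending on the coins.
- Given a class $\mathcal H$ of concepts, $s_D(\varepsilon)$ is the least integer $s\ge1$ for which some $(s,1/s)$-learner reaches error $\varepsilon$ on $(D,h)$ with probability at least $1/2$, for every $h\in\mathcal H$. It is finite, since with small enough tolerance one can read all labels on the support of $D$.

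A *family* consists of a finite set $Z$, a probability measure $\mu$ on $Z$ with full support, and, for each $z\in Z$, a distribution $D_z$ and a deterministic $(k,\tau)$-learner $B_z$. Here $k\ge1$ and $0<\tau\le1$, and we may assume that $B_z$ makes exactly $k$ queries. Different indices may share a distribution, so $z$ can include the coins of a randomized learner. Let $\varepsilon_z(\eta)$ be the supremum of the errors of $B_z$ over all runs valid for $(D_z,\eta)$.

A *cell* is a nonempty set $C\subseteq Z$. We write $\mu_C$ for $\mu$ conditioned on $C$, and $D_C=\mathbb E_{z\sim\mu_C}D_z$. The subscripts $z$ and $C$ abbreviate $D_z$ and $D_C$.

Given a family and $\delta\in(0,1)$, we use the parameters

$$\begin{gathered}\delta_0=\frac\delta7,\qquad \lambda=\frac\tau{11},\qquad \beta=\lambda\sqrt{\frac{\delta_0}k},\qquad r=\frac K{\beta^2},\qquad w=\frac{\beta^2}{2K},\\ \alpha=\frac{\delta_0w}{3(k+1)r},\qquad N=\left\lceil\frac{2\ln|X|}{\delta_0\alpha^2}\right\rceil,\qquad \sigma=\frac{\delta_0\alpha}{4N}.\end{gathered} \tag{2}$$

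They satisfy $\sigma\le\alpha\le w\le\beta\le\lambda\sqrt{\delta_0}$. None of them depends on $Z$ or $\mu$.

## 3 Learning Under a Fixed Mixture

A mixture of easy distributions can be hard, since every distribution is a mixture of point masses. In this section we identify mixtures that stay easy.

Call a cell $C$ *homogeneous* if

$$\mathbb E_{z\sim\mu_C}\big(D_z[v]-D_C[v]\big)^2\le\alpha^2\quad\text{for all }v:X\to[0,1]. \tag{3}$$

Its members may still have nearly disjoint supports. Taking $v(x)=\sum_y\varphi(x,y)\eta(x,y)$ shows that, for every query $\varphi$ and every labeling $\eta$,

$$\mathbb E_{z\sim\mu_C}\big(\langle\varphi,\eta\rangle_z-\langle\varphi,\eta\rangle_C\big)^2\le\alpha^2 . \tag{4}$$

We want to run all the learners $B_z$, $z\in C$, at once. Each asks its own query about its own distribution. The first lemma replaces these many queries by a few common ones.

**Lemma 1** *Let $C$ be a cell, and let $\varphi_z$, $z\in C$, be queries. There are labelings $\psi_1,\dots,\psi_m$ with $m\le r$, and reals $c_{z,j}$ with $\sum_jc_{z,j}^2\le K$ for every $z$, such that every labeling $\eta$ satisfies*

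$$\mathbb E_{z\sim\mu_C}\Big\langle\varphi_z-\sum_{j=1}^mc_{z,j}\psi_j,\ \eta\Big\rangle_z^2\le\beta^2 . \tag{5}$$

PROOF. Start with $m=0$, and let $\rho_z$ denote the current residual $\varphi_z-\sum_jc_{z,j}\psi_j$. If some labeling $\psi$ violates (5), append it to the list with coefficients $c_z=\langle\rho_z,\psi\rangle_z$. Since $\|\psi\|_z\le1$,

$$\|\rho_z-c_z\psi\|_z^2\le\|\rho_z\|_z^2-c_z^2 .$$

Initially $\|\rho_z\|_z^2\le K$, so the squared coefficients of each $z$ sum to at most $K$. Every step has $\mathbb E\,c_z^2>\beta^2$. Hence there are at most $K/\beta^2=r$ steps. □

In a homogeneous cell, the common queries can be asked under the mixture.

**Lemma 2** *In the situation of Lemma 1, let $C$ be homogeneous. Let $\eta$ be a labeling, and let $a_1,\dots,a_m$ satisfy $|a_j-\langle\psi_j,\eta\rangle_C|\le w$. Then the numbers $e_z=\sum_jc_{z,j}a_j$ satisfy*

$$\mathbb E_{z\sim\mu_C}\big(e_z-\langle\varphi_z,\eta\rangle_z\big)^2\le4\beta^2 .$$

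PROOF. With $\rho_z$ the final residual,

$$e_z-\langle\varphi_z,\eta\rangle_z=-\langle\rho_z,\eta\rangle_z+\sum_jc_{z,j}\big(a_j-\langle\psi_j,\eta\rangle_z\big).$$

Take norms in $L^2(\mu_C)$. The first term has norm at most $\beta$ by (5). Each difference $a_j-\langle\psi_j,\eta\rangle_z$ has norm at most $w+\alpha\le2w$ by (4). By the Cauchy–Schwarz inequality, the sum has norm at most $2w\sqrt{Kr}=\beta$. □

**Lemma 3** *For every homogeneous cell $C$ there is a deterministic learner $A_C$ that makes at most $(k+1)r$ accuracy queries of tolerance $w$ and has the following property. For every labeling $\eta$ and every run valid for $(D_C,\eta)$, its output $g$ satisfies*

$$\mu_C\big\{z:\ \mathrm{err}_C(g,\eta)>\varepsilon_z(\eta)+5\lambda\big\}\le3\delta_0 .$$

PROOF. The learner maintains a simulated run of $B_z$ for every $z\in C$. It works in three steps.

(1) For $i=1,\dots,k$, it applies Lemma 1 to the $i$-th queries of the simulated runs. It asks $\psi_1,\dots,\psi_m$ and gives each $B_z$ the number $e_z$ of Lemma 2 as its answer.

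(2) Let $f_z$ be the resulting hypothesis of $B_z$. The learner treats the $f_z$ as one more round of queries. From now on, $e_z$ denotes the resulting estimate of $\langle f_z,\eta\rangle_z$.

(3) Let $\theta$ be the largest number with $\mu_C\{z:e_z\ge\theta\}\ge\delta_0$, and put $G=\{z\in C:e_z\ge\theta\}$. The output is the labeling

$$g(x,y)=\frac{\mathbb E_{z\sim\mu_G}\big[D_z(x)f_z(x,y)\big]}{D_G(x)},$$

defined arbitrarily where $D_G(x)=0$.

Fix $\eta$ and a valid run. Since $\mu_C(G)\ge\delta_0$, a function of norm at most $b$ in $L^2(\mu_C)$ has mean absolute value at most $b/\sqrt{\delta_0}$ under $\mu_G$. The definition of $g$ and Lemma 2 therefore give

$$\langle g,\eta\rangle_G=\mathbb E_{z\sim\mu_G}\langle f_z,\eta\rangle_z\ge\theta-2\lambda .$$

We also have $\langle g,\eta\rangle_G=\mathbb E_{z\sim\mu_G}\langle g,\eta\rangle_z$. By (4), this is within $\alpha/\sqrt{\delta_0}\le\lambda$ of $\langle g,\eta\rangle_C$. Hence

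$$\langle g,\eta\rangle_C\ge\theta-3\lambda . \tag{6}$$

Now exclude three sets of indices.

- Those $z$ for which one of the $k$ simulated answers is off by more than $\tau$. By Lemma 2 and Chebyshev's inequality, they have mass at most $4k\beta^2/\tau^2\le\delta_0$.
- Those with $|e_z-\langle f_z,\eta\rangle_z|>2\lambda$. They have mass at most $\beta^2/\lambda^2\le\delta_0$.
- Those with $e_z>\theta$. They have mass less than $\delta_0$, by the choice of $\theta$.

For every other $z$, the simulated run of $B_z$ is valid for $(D_z,\eta)$, and so

$$1-\varepsilon_z(\eta)\le\langle f_z,\eta\rangle_z\le\theta+2\lambda .$$

Combining this with (6) proves the lemma. □

**Corollary 4** *Let $\mathcal H$ be a class of concepts. Modify $A_C$ so that it outputs some $\hat h\in\mathcal H$ minimizing $\mathrm{err}_C(g,\hat h)$. For every target $h\in\mathcal H$ and every valid run,*

$$\mu_C\big\{z:\ \mathrm{err}_C(\hat h,h)>2\varepsilon_z(h)+10\lambda\big\}\le3\delta_0 .$$

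PROOF. If $\hat h(x)\ne h(x)$, then $g(x,\hat h(x))+g(x,h(x))\le1$. Thus

$$\mathrm{err}_C(\hat h,h)\le\mathrm{err}_C(g,\hat h)+\mathrm{err}_C(g,h)\le2\,\mathrm{err}_C(g,h),$$

and Lemma 3 applies. □

Two obstacles remain. The learner has to find a homogeneous cell that contains the true index $z$. It also receives answers for $D_z$ rather than $D_C$, and (4) does not cover queries that depend on $z$ through earlier answers. We address both in the next section.

## 4 Smart SQ-Learners

The smart learner first uses label-free queries to find a homogeneous cell $C$, and then runs $A_C$. It rounds every answer at random. As a result, the first phase almost always depends only on the distribution and the coins. The second phase almost always depends only on $C$, the target and the coins. So the true index remains a random member of its cell.

### 4.1 Randomized Rounding

For $b>0$, let $R_b(a)=b\lfloor a/b+u\rfloor$, where the offset $u$ is uniform in $[0,1)$ and is drawn afresh for each query. We use three elementary facts:

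- $|R_b(a)-a|\le b$.
- The level sets of $R_b$ are intervals of length $b$.
- On a fixed interval of length $\ell$, the map $R_b$ is constant except with probability at most $\ell/b$.

**Remark 5** *Our definitions let the answers depend on the learner's coins. This convention affects the tolerance only polynomially. Given a $(k,\tau)$-learner, ask its queries at tolerance $\delta\tau/(2k)$ and pass the answers through $R_\tau$. Except with probability $\delta$, it then receives the rounded exact values. These are valid at tolerance $\tau$ and are produced without reference to its coins.*

### 4.2 Towards a Homogeneous Cell

**Lemma 6** *Let $z\sim\mu$. There is a random homogeneous cell $C$, determined by $z$ and independent coins, such that $z$ has conditional law $\mu_C$ given $C$. A procedure with at most $N$ label-free queries of tolerance $\sigma$ returns $C$ for all valid answers, outside an event of probability at most $2\delta_0$.*

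PROOF. We first describe an ideal process. Start with $C=Z$. While $C$ is not homogeneous, take a function $v$ that violates (3), chosen as a function of $C$. Replace $C$ by

$$C'=\big\{z'\in C:\ R_{\alpha/2}(D_{z'}[v])=R_{\alpha/2}(D_z[v])\big\},$$

using the same fresh offset on both sides. The values $D_{z'}[v]$, $z'\in C$, have variance greater than $\alpha^2$, so the cell shrinks and the process terminates. By induction, $z$ has law $\mu_C$ given all offsets and rounded values so far.

To bound the number of steps, condition on the past and on the new offset. The possible cells $C'$ partition $C$, so $\mathbb E\,D_{C'}=D_C$. Also $|D_{C'}[v]-D_z[v]|\le\alpha/2$. Since $v$ violates (3), the triangle inequality in $L^2$ gives

$$\mathbb E\big(D_{C'}[v]-D_C[v]\big)^2\ge\alpha^2/4 .$$

By Pinsker's inequality,

$$\mathrm{Ent}(D_C)-\mathbb E\,\mathrm{Ent}(D_{C'})=\mathbb E\,\mathrm{KL}(D_{C'}\|D_C)\ge2\,\mathbb E\big(D_{C'}[v]-D_C[v]\big)^2\ge\alpha^2/2 .$$

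Entropies lie in $[0,\ln|X|]$, so the expected number of steps is at most $2\ln|X|/\alpha^2$. By Markov's inequality, there are more than $N$ steps with probability at most $\delta_0$.

The actual procedure asks the query $v$ and uses the answer in place of $D_z[v]$. It gives up if the cell becomes empty or more than $N$ queries are needed. It follows the ideal process as long as $R_{\alpha/2}$ is constant on $[D_z[v]-\sigma,D_z[v]+\sigma]$. This fails in one of the first $N$ ideal steps with probability at most $4N\sigma/\alpha=\delta_0$. □

### 4.3 Simulating a Family of Specialized Learners

**Theorem 7** *For every family and every $\delta\in(0,1)$, there is a learner $L$, which is not told $z$, such that for every labeling $\eta$,*

$$\Pr_{z\sim\mu,\ \mathrm{coins}}\big[L\text{ reaches error }\varepsilon_z(\eta)+\tau\text{ on }(D_z,\eta)\big]\ge1-\delta .$$

*It makes $O\big(k^6K^4\log|X|/(\tau^8\delta^7)\big)$ label-free queries, followed by $O\big(k^2K/(\tau^2\delta)\big)$ accuracy queries. All have tolerance $\sigma$, where $1/\sigma=O\big(k^9K^6\log|X|/(\tau^{12}\delta^{11})\big)$.*

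*For every class $\mathcal H$ of concepts, there is also such a learner with outputs in $\mathcal H$ that, for every target $h\in\mathcal H$, reaches error $2\varepsilon_z(h)+\tau$ with probability at least $1-\delta$.*

PROOF. The learner finds a cell $C$ by Lemma 6, and outputs a fixed hypothesis if that procedure gives up. It then runs $A_C$, asking each query at tolerance $\sigma$ and passing the answer through $R_w$. The resource bounds follow from (2).

Fix $\eta$. In the *ideal run*, $C$ is the random cell of Lemma 6, and each query $\psi$ of $A_C$ is answered by $R_w(\langle\psi,\eta\rangle_C)$. This run is valid for $(D_C,\eta)$. It is determined by $C$, $\eta$ and the offsets of the second phase. Conditioned on these, $z$ still has law $\mu_C$.

Let $g$ be the ideal output. By Lemma 3, $\mathrm{err}_C(g,\eta)\le\varepsilon_z(\eta)+5\lambda$ except with probability $3\delta_0$. By (4) and Chebyshev's inequality, $\mathrm{err}_z(g,\eta)\le\mathrm{err}_C(g,\eta)+\lambda$ except with probability $\alpha^2/\lambda^2\le\delta_0$. So, except with probability $4\delta_0$,

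$$\mathrm{err}_z(g,\eta)\le\varepsilon_z(\eta)+6\lambda\le\varepsilon_z(\eta)+\tau .$$

In the proper case, Corollary 4 and the same argument give the bound $2\varepsilon_z(h)+11\lambda=2\varepsilon_z(h)+\tau$.

It remains to compare actual runs with the ideal run. For a query $\psi$ of the ideal run, let $I_\psi$ be the smallest interval containing $\langle\psi,\eta\rangle_C$ and all answers valid for $(D_z,\eta)$. Given $C$ and the earlier offsets, $\psi$ is fixed and $z\sim\mu_C$. By (4), the expected length of $I_\psi$ is at most $\alpha+2\sigma\le3\alpha$. The new offset is independent of $I_\psi$. Hence the probability that $R_w$ is non-constant on one of these intervals is at most

$$(k+1)r\cdot\frac{3\alpha}w=\delta_0 .$$

Outside this event and the exceptional event of Lemma 6, induction on the queries shows that every valid run of $L$ has the same queries, rounded answers and output as the ideal run. The total exceptional probability is at most $4\delta_0+\delta_0+2\delta_0=\delta$. □

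The first part of the theorem assumes nothing about $\eta$. If every $B_z$ is an agnostic learner for $\mathcal H$ under $D_z$ with excess error $\varepsilon$, then $L$ has excess error at most $\varepsilon+\tau$ with probability $1-\delta$, for each labeling.

**Remark 8** *The output $g$ can be turned into a concept at an additional error of $3\tau$. Draw a concept from $g$ point by point. Its expected error equals that of $g$, so by Markov's inequality it is worse by at most $\tau$ with probability at least $\tau/2$. Drawing $O(\log(2/\delta)/\tau)$ concepts and selecting one by accuracy queries succeeds except with probability $\delta$.*

The target may also depend on the distribution to a limited extent.

**Corollary 9** *Let $(z,\eta)$ have a finitely supported joint law with first marginal $\mu$ and mutual information $J$. The learner of Theorem 7, built with $\delta'=e^{-(J+1)/\delta}$ in place of $\delta$, reaches error $\varepsilon_z(\eta)+\tau$ with probability at least $1-\delta$ under this law.*

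PROOF. Let $p$ and $p'$ be the probabilities of the exceptional event under the joint law and under the product of its marginals. Then $p'\le\delta'$. The data processing inequality gives $J\ge p\ln(1/\delta')-\ln2$, so $p\le\delta$. □

### 4.4 Adapting to Each Distribution

We now allow arbitrary priors and let the cost follow the difficulty of the actual distribution. This is our main result.

**Theorem 10** *There is an absolute constant $c$ such that the following holds for every class $\mathcal H\subseteq Y^X$, every $\varepsilon\ge0$ and all $\gamma,\delta\in(0,1)$. Put*

$$T_D=\left(\frac{s_D(\varepsilon)\,K\log|X|}{\gamma\delta}\right)^c .$$

*Say that a learner succeeds on $(D,h)$ if every valid run makes at most $T_D$ queries, each of tolerance at least $1/T_D$, and ends with error at most $\varepsilon+\gamma$.*

*(a) For every Borel probability measure $\mu$ on the distributions over $X$, there is a learner that, for every $h\in\mathcal H$, succeeds with probability at least $1-\delta$ over $D\sim\mu$ and its coins.*

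*(b) For every probability measure $q$ on $\mathcal H$, there is a learner that, for every $D$, succeeds with probability at least $1-\delta$ over $h\sim q$ and its coins.*

*Both learners can be made proper if $\varepsilon+\gamma$ is replaced by $2\varepsilon+\gamma$.*

PROOF. Put $\varepsilon^*=\varepsilon$, or $\varepsilon^*=2\varepsilon$ in the proper case. For $s=1,2,4,\dots$, let

$$\tau_s=\min\{1/s,\gamma/8\},\qquad k_s=(s+1)\lceil\log(4/\delta)\rceil .$$

Suppose $s_D(\varepsilon)\le s$. Run $\lceil\log(4/\delta)\rceil$ independent copies of a specialized learner, and select the best output by accuracy queries. This is a $(k_s,\tau_s)$-learner that reaches error $\varepsilon+2\tau_s$ on each $(D,h)$ with probability at least $1-\delta/4$. We may take it to be a finite mixture of deterministic learners. Indeed, group its coin outcomes by the set of targets on which they reach this error, and keep one representative of each group.

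Let $\sigma_s$ be the tolerance in Theorem 7 for the parameters $k_s,\tau_s,\delta/4$. Choose a finite subset $\mathcal N_s$ of $\{D:s_D(\varepsilon)\le s\}$ that is $\sigma_s/2$-dense in this set for total variation distance.

Any probability measure $\nu$ on $\mathcal N_s$, together with the finite mixtures above, defines a family. Theorem 7 gives a learner $L_{s,\nu}$ that, for every $h\in\mathcal H$, reaches error $\varepsilon^*+5\tau_s$ on $(D',h)$ with probability at least $1-\delta/2$ over $D'\sim\nu$ and its coins. We run it at tolerance $\sigma_s/2$. If $D$ is within $\sigma_s/2$ of $D'$, every run valid for $(D,h)$ is then valid for $(D',h)$ at tolerance $\sigma_s$. So whenever the guarantee holds for $D'$, the error under $D$ is at most

$$\varepsilon^*+6\tau_s\le\varepsilon^*+3\gamma/4 .$$

The final learner works in phases $s=1,2,4,\dots$. In phase $s$ it runs some $L_{s,\nu}$, specified below, and estimates the error of the output at tolerance $\gamma/8$. It stops if the estimate is at most $\varepsilon^*+7\gamma/8$. An accepted hypothesis has error at most $\varepsilon^*+\gamma$, and every hypothesis of error at most $\varepsilon^*+3\gamma/4$ is accepted. It therefore suffices to stop at some $s<2s_D(\varepsilon)$ with probability $1-\delta$.

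(a) Assign to $D$ the first $s$ for which it lies within $\sigma_s/2$ of $\mathcal N_s$, and a nearest point $D'\in\mathcal N_s$, breaking ties by a fixed order. This assignment is Borel measurable, and $s<2s_D(\varepsilon)$. In phase $s$, take for $\nu$ the law of $D'$ given that $D\sim\mu$ is assigned to $s$. Skip phases of probability zero. Conditioned on its assigned phase, the learner stops by that phase with probability at least $1-\delta/2$.

(b) Skip phases with $\mathcal N_s=\emptyset$. For the others, consider the game in which the opponent picks $D'\in\mathcal N_s$ and the learner picks a finite mixture of the $L_{s,\nu}$. The loss is the probability, over $h\sim q$ and the coins, of not reaching error $\varepsilon^*+5\tau_s$. Against each mixed strategy $\nu$, the learner has a reply of loss at most $\delta/2$. The opponent has finitely many pure strategies, so the Minimax Theorem gives a mixture of loss at most $\delta$ against all of them. Use it in phase $s$. For any $D$, the first phase with $s\ge s_D(\varepsilon)$ then stops with probability at least $1-\delta$. □

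## 5 Limits of Smart SQ-Learning

Throughout this section, $L$ is a $(Q,\sigma)$-learner with $\sigma\le1/8$ that is not told the distribution. Its *cost* is $(Q+1)/\sigma^2$. We say that it *suffers error $\varepsilon$* if some valid run ends with error at least $\varepsilon$. We start with the usual second-moment argument [19, 3].

**Lemma 11** *Let $(D,\eta)$ be random. Suppose that there are numbers $\mathrm{Ref}(\varphi)$ with*

$$\mathbb E\big(\langle\varphi,\eta\rangle_D-\mathrm{Ref}(\varphi)\big)^2\le\kappa$$

*for every $\varphi$ that $L$ can ask or output. Then, with probability at least $1-\kappa(Q+1)/\sigma^2$, some valid run has an output $f$ with $\langle f,\eta\rangle_D\le\mathrm{Ref}(f)+\sigma$.*

PROOF. Fix the coins and answer each query $\varphi$ by $\mathrm{Ref}(\varphi)$. The queries and the output then do not depend on $(D,\eta)$. Apply Chebyshev's inequality to each of them. □

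### 5.1 The Exceptional Set

The following is a version of Feldman's example [10]. Let $p$ be prime, $X=\mathbb F_p^2$ and $Y=\{0,1\}$. For each of the $p^2$ non-vertical lines $\ell$, let $h_\ell$ be its indicator. Let $D_\ell$ be the even mixture of the uniform distributions on $\ell$ and on $X$.

**Proposition 12** *For this class, $s_{D_\ell}(1/p)\le10$ for every $\ell$. A learner of cost at most $p/2$ suffers error $3/8$ on $(D_\ell,h_\ell)$ with probability at least $1/2$ over a uniform $\ell$ and its coins.*

PROOF. Under $D_\ell$, the hypothesis $h_\ell$ has accuracy 1 on the target $h_\ell$ and at most $3/4$ on every other target. One query of tolerance $1/10$ distinguishes these cases. In the second case, the constant 0 has error at most $1/p$.

Let $\mathrm{Ref}(\varphi)$ be the mean of $\varphi$ over $X\times Y$. Then

$$\langle\varphi,h_\ell\rangle_{D_\ell}-\mathrm{Ref}(\varphi)=\frac12\Big(\mathbb E_{x\in\ell}\varphi(x,1)-\mathbb E_{x\in X}\varphi(x,1)\Big)+\frac1{2p}\mathbb E_{x\in\ell}\big[\varphi(x,1)-\varphi(x,0)\big].$$

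The $p$ points of a random line are pairwise independent, and each is uniform on its vertical line. So the right-hand side has $L^2$-norm at most $1/(4\sqrt p)+1/(2p)\le1/\sqrt p$. Apply Lemma 11 with $\kappa=1/p$ and $\mathrm{Ref}(f)=1/2$. □

Thus the exceptional distributions must be allowed to depend on the target. Moreover, for $\mu$ uniform on the $D_\ell$, a learner of cost at most $p/2$ fails on some target with probability at least $1/(2p^2)$. This forces a polynomial dependence on $1/\delta$. The pair $(D_\ell,h_\ell)$ has mutual information $2\ln p$, so the exponential dependence on $J$ in Corollary 9 is necessary too.

### 5.2 The Number of Labels

In the remaining constructions, the target is independent of the distribution.

**Theorem 13** *For every $t\ge1$ there are a class with $K=2^t$ labels, a domain with $\log|X|=O(t^2)$, and a prior $\mu$ such that $s_D(0)\le15t$ with probability at least $1-2^{-3t}$. Yet for every learner of cost at most $K/8$, there is a target on which it suffers error $7/8-1/K$ with probability at least $1/2$ over $D\sim\mu$ and its coins.*

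PROOF. Put $n=3t$, $Y=\mathbb F_2^t$ and $X=\{1,\dots,2n\}\times\mathbb F_2^{t\times n}$. The concepts are $h_b(i,W)=Wb$ for $b\in\mathbb F_2^n$. Let $z=(z_1,\dots,z_{2n})$ consist of independent uniform vectors in $\mathbb F_2^n$. To sample from $D_z$, choose $i$ and a nonzero $u\in\mathbb F_2^t$ uniformly. Then choose $W$ uniformly subject to $W^\top u=z_i$.

A query that knows $z$ can find a nonzero $u$ with $W^\top u=z_i$ and compute $u^\top y=z_i^\top b$. Restricted to block $i$, it has value $0$ or $1/(2n)$. Hence $2n$ queries of tolerance $1/(5n)$ reveal all $z_i^\top b$. They determine $b$ when the $z_i$ span $\mathbb F_2^n$, which fails with probability at most $2^{-n}$.

For the lower bound, let $b$ be uniform and independent of $z$. Fix a query $\varphi$ and a block $i$, and suppress $i$ in the arguments of $\varphi$.

First fix $b$ and put $v(W)=\varphi(W,Wb)$. Jointly with $z_i$, the variables $W$ and $u$ are uniform and independent, and $z_i=W^\top u$. Let $F(z_i)=\mathbb E[v(W)\mid z_i]-\mathbb Ev$. The $K-1$ vectors $W^\top u$, $u\ne0$, are uniform and pairwise independent. By the Cauchy–Schwarz inequality,

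$$\mathbb EF^2=\mathbb E_W\Big[(v(W)-\mathbb Ev)\,\mathbb E_uF(W^\top u)\Big]\le\frac12\sqrt{\frac{\mathbb EF^2}{K-1}} .$$

Thus $\mathbb EF^2\le1/K$. In other words, replacing the block distribution by the uniform one changes the value of the query on this block by at most $K^{-1/2}$ in $L^2$.

Next put $\tilde\varphi(W,y)=\varphi(W,y)-\mathbb E_{y'\in Y}\varphi(W,y')$. For independent uniform $W,W'$,

$$\mathbb E_b\big(\mathbb E_W\tilde\varphi(W,Wb)\big)^2=\mathbb E_{W,W'}\,\mathbb E_b\big[\tilde\varphi(W,Wb)\,\tilde\varphi(W',W'b)\big].$$

The inner expectation vanishes when the $2t$ rows of $W$ and $W'$ are linearly independent. They are dependent with probability at most $2^{2t-n}=1/K$. So replacing the label by a uniform one costs another $K^{-1/2}$ in $L^2$.

Averaging over the blocks, Lemma 11 applies with $\mathrm{Ref}(\varphi)$ the mean over $X\times Y$ and $\kappa=4/K$. Every hypothesis has $\mathrm{Ref}(f)=1/K$. The claim holds on average over $b$, and hence for some $b$. □

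### 5.3 The Size of the Domain

The next construction plants a coordinate, in the spirit of Shamir's hide-and-seek problem [20].

**Theorem 14** *For every $t\ge1$ and $M=2^t$, there are a binary class, a domain with $\log|X|=\Theta(M)$, and a prior $\mu$ such that $s_D(0)\le15t$ with probability at least $1-1/M$. Yet for every learner of cost at most $M/(288t^2)$, there is a target on which it suffers error $1/8$ with probability at least $1/2$ over $D\sim\mu$ and its coins.*

PROOF. Put $n=3t$ and $U=\mathbb F_2^t$. The domain is the disjoint union of $\{1,\dots,n\}\times\{0,1\}^U$ and $U$. For $b\in U$, let $h_b(i,x)=x(b)$ and $h_b(u)=b^\top u$. Choose $z=(x_1,\dots,x_n)$ uniformly. The distribution $D_z$ puts mass $1/(2n)$ on each $(i,x_i)$ and spreads mass $1/2$ uniformly over $U$.

A learner that knows $z$ reads the labels $a_i=x_i(b)$ with $n$ queries of tolerance $1/(5n)$. These labels distinguish all targets except with probability $M^22^{-n}=1/M$.

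For the lower bound, fix the coins of $L$ and let $b$ be uniform and independent of $z$. For a query $\varphi$, let $m_i$ be $\varphi((i,x_i),a_i)$ rounded down to a multiple of $\sigma$. We answer

$$\frac1{2n}\sum_im_i+\frac14\,\mathbb E_u\big[\varphi(u,0)+\varphi(u,1)\big].$$

This is valid if $|d_\varphi(b)|\le\sigma/2$, where

$$d_\varphi(b)=\frac14\,\mathbb E_u\Big[\big(\varphi(u,0)-\varphi(u,1)\big)(-1)^{b^\top u}\Big].$$

Likewise, an output $f$ with $|d_f(b)|\le\sigma/2$ has error at least $1/4-\sigma/2\ge1/8$.

Let $\Pi$ be the list of all numbers $m_i$ during the run. It determines the queries and the output, and it takes at most $(2/\sigma)^{nQ}$ values. Let $S(\Pi)$ be the set of $b$ with $|d_\varphi(b)|>\sigma/2$ for one of these at most $Q+1$ functions. Parseval's identity gives $\sum_bd_\varphi(b)^2\le1/16$. Hence $|S(\Pi)|\le(Q+1)/(4\sigma^2)\le M/4$. It suffices to prove $\Pr[b\in S(\Pi)]\le1/2$.

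Let $P_0$ be the experiment in which all $x_i$ and $a_i$ are independent and uniform, with answers given by the same formula. Under $P_0$, the $nM$ events $E_{i,b}=\{x_i(b)=a_i\}$ are independent and have probability $1/2$. The true experiment $P_b$ is $P_0$ conditioned on $\bigcap_iE_{i,b}$.

Each $m_i$ depends only on $(x_i,a_i)$ and the earlier part of $\Pi$. So under $P_0$ the pairs $(x_i,a_i)$ remain independent given $\Pi$. With $\xi_{i,b}=2P_0(E_{i,b}\mid\Pi)-1$, we obtain

$$\frac{P_b(\Pi)}{P_0(\Pi)}=\prod_i(1+\xi_{i,b})\ge1-\sum_i|\xi_{i,b}| .$$

The two laws of $\Pi$ thus have total variation distance at most $\sum_i\mathbb E_0|\xi_{i,b}|$. By Pinsker's inequality and the independence of the events,

$$\frac12\sum_{i,b}\mathbb E_0\,\xi_{i,b}^2\le\sum_{i,b}I(\mathbf 1_{E_{i,b}};\Pi)\le\mathrm{Ent}(\Pi)\le nQ\ln(2/\sigma)\le\frac{nQ}{\sigma^2}.$$

By the Cauchy–Schwarz inequality, the distance averaged over $b$ is at most $n\sqrt{2Q/(\sigma^2M)}\le1/4$. Therefore $\Pr[b\in S(\Pi)]\le\mathbb E_0|S(\Pi)|/M+1/4\le1/2$. □

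### 5.4 Label-free Queries

Our learner asks only accuracy queries once it has found its cell. The first phase cannot be restricted in the same way. For binary labels, accuracy queries are equivalent to the correlational queries studied in evolvability, where distribution-independent lower bounds are known [8]. The next result gives such a bound with the target independent of the distribution.

**Theorem 15** *For every $n\ge1$ there are a binary class, a domain with $\log|X|=O(n)$, and a prior $\mu$ such that, under each $D$ in its support, $n$ accuracy queries of tolerance $1/(33n)$ identify every target when $D$ is known. Yet for every learner of cost at most $2^{n/2-1}$ that uses only accuracy queries, there is a target on which it suffers error $1/8$ with probability at least $1/4$ over $D\sim\mu$ and its coins.*

PROOF. Let $Y=\{\pm1\}$, $U=\mathbb F_2^{n+1}$ and $X=\{0,\dots,n\}\times U\times U$. Assign distinct nontrivial characters $\chi_b$ of $U$ to the vectors $b\in\{1,2\}^n$. Define

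$$h_b(i,u,u')=\begin{cases}\chi_b(u)&\text{if }i=0,\\ \max\{\chi_b(u),\chi_b(u')\}&\text{if }i\ge1\text{ and }b_i=1,\\ 1&\text{if }i\ge1\text{ and }b_i=2.\end{cases}$$

Let $z\in\{1,2\}^n$ be uniform. The distribution $D_z$ gives mass $z_i/(4n)$ to block $i\ge1$ and the rest to block 0. It is uniform within each block.

The mean label on block $i\ge1$ is $b_i/2$. The hypothesis that predicts 1 on this block and guesses elsewhere has accuracy $1/2+z_ib_i/(16n)$. This reveals $b_i$ to a learner that knows $z_i$.

For the lower bound, let $b$ be uniform and independent of $z$, and condition on the products $\pi_i=z_ib_i$. If $j$ of them equal 2, then $b$ is uniform on $2^j$ vectors. With probability at least $1/2$ we have $j\ge n/2$.

For a labeling $f$, let $F_i$ be the restriction of $f(\cdot,1)-f(\cdot,-1)$ to block $i$, and put

$$\mathrm{Ref}(f)=\frac12+\sum_{i=1}^n\frac{\pi_i}{16n}\,\mathbb EF_i\le\frac34 .$$

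For signs $a,a'$ we have $\max\{a,a'\}=(1+a+a'-aa')/2$. In terms of Fourier coefficients on $U\times U$, the quantity $|\langle f,h_b\rangle_z-\mathrm{Ref}(f)|$ is therefore at most

$$\frac12\big|\hat F_0(\chi_b\otimes1)\big|+\frac1{8n}\sum_{i=1}^n\Big(\big|\hat F_i(\chi_b\otimes1)\big|+\big|\hat F_i(1\otimes\chi_b)\big|+\big|\hat F_i(\chi_b\otimes\chi_b)\big|\Big).$$

By Parseval's identity, this expression has Euclidean norm at most $1/2+3/8<1$ as a vector indexed by $b$. Given $\pi$, Lemma 11 applies with $\kappa=2^{-j}$. When $j\ge n/2$, the learner suffers error $1/4-\sigma\ge1/8$ with conditional probability at least $1/2$. Averaging over $\pi$ and then fixing $b$ completes the proof. □

## 6 Open Problems

- The exponents in Theorem 7 are large. What is the smallest possible overhead in $k$, $1/\tau$ and $K$?
- Theorem 14 shows that the cost must grow with $\log|X|$. Can this growth be confined to the number of queries, with a tolerance that is independent of $X$?
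- Our learner searches for functions that violate (3) or (5), and it averages over cells. For which priors and specialized learners can this be done in polynomial time? Related average-case separations in running time are tied to key agreement [16].
- Which other resources admit smart learners? Bounded memory is a natural next case.
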